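# How Small Can the Exponents Be? A Sharp Bandwidth Threshold for Variational Estimation of Amari $\alpha$-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The power-type variational formula for the Amari $\alpha$-divergence has two exponents $a<b$. The order $\alpha$ fixes only their ratio, and small values have been recommended for stable training. We determine how small they may be when the critic uses Fourier features of bandwidth $W$. On the $d$-dimensional torus, the approximation bias vanishes as $W\to\infty$ if and only if $\liminf(b-a)W\ge\tau^\star$, where $\tau^\star$ is an explicit functional of the log density ratio. Above the threshold, the bias is exponentially small for analytic ratios. For $d=1$, $\tau^\star$ is the maximum of a half-Laplacian, and we find the exact $7/2$-power law by which the bias appears. For $d\ge2$, half-Laplacians along all lines fail to control the threshold. Among log ratios of degree $L$ whose directional half-Laplacians are bounded by one, the largest threshold has order exactly $(\log L)^{2/3}$.

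## 1. Introduction

Variational methods estimate a divergence by maximizing an objective over a class of critics (Nguyen et al., 2010). For the Amari family, one such objective is $\mathbb E_P|f|^a-\mathbb E_Q|f|^b$, with $\alpha=b/(b-a)$ (Cai et al., 2020). Wang, Zhang and Wang (2026) maximize it over bandlimited Random Fourier Features (RFF) and then remove the scale of the critic analytically.

This construction has a free parameter, since multiplying both exponents by a constant leaves the divergence unchanged. Wang et al. recommend the smallest admissible exponents, in order to reduce gradient variance. Every positive multiple is admissible in the variational identity, however, so the identity supplies no smallest choice. We ask whether the bandlimit supplies one.

Write $\gamma=b-a$. The optimal critic is $(p/q)^{1/\gamma}$, whose dynamic range is exponential in $1/\gamma$. The objective is sensitive to relative error in this function, so the usual bounds on additive approximation error do not settle the question. We work instead with $\gamma\log|f|$. Its extension to complex arguments is plurisubharmonic and grows with slope at most $\gamma W$. This turns out to be the only asymptotic constraint.

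A second issue is how to read the critical slope from the density ratio. In one variable, classical potential theory gives a half-Laplacian. A bandlimited function stays bandlimited on every line, so it is natural to expect the worst line to decide the matter in several variables. We show that this fails by an unbounded factor, and we find the order of that factor. Appendix A discusses earlier work.

**Contributions.** (i) We give a necessary and sufficient condition for vanishing bias, in every dimension and for all positive continuous densities. (ii) We prove fast rates above the threshold, which also yield a multivariate Weierstrass theorem for varying weights with the sharp degree threshold. (iii) We compute the onset of bias in one dimension, including its constant. (iv) We prove matching upper and lower bounds of order $(\log L)^{2/3}$ for the failure of the test along lines.

## 2. Background

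### 2.1. Amari $\alpha$-Divergence and Its Exponents

Let $P,Q$ have positive continuous densities $p,q$ on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Fix $\alpha>1$, the range covered by $0<a<b$, and put

$$
\varphi=\log\frac pq,\qquad w=p^\alpha q^{1-\alpha},\qquad I_\alpha=\int w,\qquad D_\alpha=\frac{I_\alpha-1}{\alpha(\alpha-1)}.
$$

The exponents compatible with $\alpha$ are $a=(\alpha-1)\gamma$ and $b=\alpha\gamma$, for $\gamma>0$. Maximizing the objective over the amplitude of $f$ gives a constant multiple of

$$
S_\gamma(f)=\big(\mathbb E_P|f|^a\big)^{\alpha}\big(\mathbb E_Q|f|^b\big)^{1-\alpha}.
$$

Hölder's inequality gives $S_\gamma(f)\le I_\alpha$, with equality at $|f|^\gamma=p/q$. Thus $S_\gamma$ estimates $I_\alpha$ itself. Equation (4) of Wang et al. has $I_\alpha^{1/\alpha}$ here, and we use the corrected normalization.

### 2.2. Bandlimited RFF and Half-Laplacians

Let $V_W$ be the real trigonometric polynomials with frequencies $k\in\mathbb Z^d$ of Euclidean norm $|k|\le W$. Consider a periodic kernel whose spectrum is positive on this window. RFF drawn from its truncated spectral measure span a subspace of $V_W$. Once every pair $\pm k$ has been drawn twice, they almost surely span all of $V_W$.

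For $\theta\in\mathbb R^d$, the directional half-Laplacian $\Lambda_\theta$ is the Fourier multiplier $|k\cdot\theta|$. On smooth bounded functions,

$$
\Lambda_\theta u(x)=\frac1\pi\int_0^\infty\frac{2u(x)-u(x+t\theta)-u(x-t\theta)}{t^2}\,dt. \tag{1}
$$

For $d=1$ we write $\Lambda=\Lambda_1$. We use the seminorms

$$
\|u\|_\Lambda=\sup_{|\theta|=1}\|\Lambda_\theta u\|_\infty,\qquad \|u\|_{\mathrm B}=\sum_k|k|\,|\hat u(k)|.
$$

The second is the spectral norm of Barron (1993).

## 3. Method

We study the approximation bias

$$
\mathcal E(W,\gamma)=\frac{I_\alpha-\sup_{0\ne f\in V_W}S_\gamma(f)}{\alpha(\alpha-1)},\qquad \mathcal E_\infty(\tau)=\inf_{\gamma W\le\tau}\mathcal E(W,\gamma).
$$

For fixed $(W,\gamma)$, the empirical moments converge almost surely and uniformly on the unit sphere of $V_W$. Hence $\mathcal E(W,\gamma)$ is the large-sample error of the empirical maximizer of $S_\gamma$. It is also a lower bound for the large-sample error of any other choice of critic in $V_W$, whatever smoothing, penalty or optimizer produces it.

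**A loss on the logarithmic scale.** We have $\sup_{t>0}[\alpha t^{\alpha-1}A-(\alpha-1)t^\alpha B]=A^\alpha B^{1-\alpha}$. Since $V_W$ is closed under scaling,

$$
\mathcal E(W,\gamma)=\inf_{0\ne f\in V_W}\int \ell\big(\gamma\log|f|-\varphi\big)\,w,\qquad \ell(t)=\int_0^te^{(\alpha-1)s}(e^s-1)\,ds. \tag{2}
$$

The loss $\ell$ is strictly decreasing on $(-\infty,0]$. It satisfies $\ell(t)\sim t^2/2$ at zero and $\ell(t)\ge t^2/2$ for $t\ge0$.

**The threshold.** Let $\Gamma=(\theta_j,t_j)_j$ be a finite family with $\theta_j\in\mathbb R^d$, $t_j\in\mathbb R$ and $|\Gamma|:=\sum_j|\theta_j|>0$. It defines an average along a curve,

$$
\mathcal M_\Gamma u(x)=\frac1\pi\int_0^\pi u\Big(x+\sum_j\theta_j\cot(t_j-t)\Big)\,dt.
$$

Call $\Gamma$ *balanced* if $\sum_j\theta_j=0$. For continuous periodic $u$, define

$$
\tau^\star(u)=\sup_{x,\ \Gamma\text{ balanced}}\frac{u(x)-\mathcal M_\Gamma u(x)}{|\Gamma|}\in[0,\infty]. \tag{3}
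$$

This functional is sublinear, ignores additive constants, and does not increase under convolution with a probability density. We write $\tau^\star=\tau^\star(\varphi)$.

**Complex extension.** A function on $\mathbb C^d$ is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every complex line. Let $\mathcal L_\tau$ be the $2\pi\mathbb Z^d$-periodic psh functions $U$ for which $U(x+iy)-\tau|y|$ is bounded above. Every nonzero $f\in V_W$ satisfies $\gamma\log|f|\in\mathcal L_{\gamma W}$.

**Theorem 3.1** (Extension criterion). *Let $0\le\tau<\infty$. A continuous periodic $u$ is the restriction to $\mathbb R^d$ of some $U\in\mathcal L_\tau$ if and only if $\tau^\star(u)\le\tau$. The extension can be taken even in $y$ and bounded below.*

The proof is in Appendix B. A psh function on $\mathbb C^d$ that is bounded above is constant, so $\tau^\star(u)>0$ unless $u$ is constant.

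## 4. Theoretical Analysis

### 4.1. The Exponent–Bandwidth Transition

**Theorem 4.1** (Sharp threshold). *Let $W_j\to\infty$ and let $\gamma_j>0$ be bounded. Then*

$$
\mathcal E(W_j,\gamma_j)\to0\quad\Longleftrightarrow\quad\liminf_j\gamma_jW_j\ge\tau^\star .
$$

*For every $\tau>0$, $\mathcal E(W,\tau/W)\to\mathcal E_\infty(\tau)$ as $W\to\infty$. This limit is positive exactly when $\tau<\tau^\star$.*

The threshold does not depend on $\alpha$. It has a closed form in several common cases.

**Proposition 4.2** (Evaluating the threshold). *If $\|u\|_{\mathrm B}<\infty$, then*

$$
\max_{x,\,|\theta|=1}\Lambda_\theta u(x)\ \le\ \tau^\star(u)\ \le\ \max_{|\theta|=1}\sum_k|k\cdot\theta|\,|\hat u(k)|\ \le\ \|u\|_{\mathrm B}. \tag{4}
$$

*The first inequality is an equality if $\hat u(k)\ge0$ for all $k\neq0$. It is also an equality if $u(x)=\sum_ju_j(x_j)$, and then $\tau^\star(u)^2=\sum_j\tau^\star(u_j)^2$. For $d=1$ and any continuous $u$, we have $\tau^\star(u)\le\tau$ if and only if $\Lambda u\le\tau$ as a distribution.*

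### 4.2. Approximation above the Threshold

A fixed margin above $\tau^\star$ gives rates that are uniform in the exponents.

**Theorem 4.3** (Supercritical rates). *Fix $\tau>\tau^\star$ and $\gamma_0>0$. Suppose $\sum_k|k|^s|\hat\varphi(k)|<\infty$ for some $s\ge1$. For all large $W$ and all $\gamma\in[\tau/W,\gamma_0]$, there is a positive $f\in V_W$ with*

$$
\|\gamma\log f-\varphi\|_\infty\le C\Big(\frac{\log W}{W}\Big)^{s}.
$$

*If $\varphi$ is real-analytic, the bound improves to $Ce^{-cW}$. The constants do not depend on $W$ or $\gamma$.*

By (2), the bias is $O((\log W/W)^{2s})$ and $O(e^{-2cW})$, respectively.

The theorem also has a consequence in approximation theory. Suppose $s>1$, and take $\gamma=1/n$ and $W=\tau n$. Then $e^{-n\varphi}f_n\to1$ uniformly. The margin above $\tau^\star$ leaves room to multiply by any fixed trigonometric polynomial. Thus, **for $\tau>\tau^\star$, every continuous function on $\mathbb T^d$ is a uniform limit of weighted polynomials $e^{-n\varphi}f_n$ with $f_n\in V_{\tau n}$.** For $\tau<\tau^\star$, Theorem 4.1 shows that even the constant $1$ is not such a limit.

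### 4.3. Bias below the Threshold

**Theorem 4.4** (Onset of bias). *Let $d=1$. Suppose $\Lambda\varphi$ is continuous, attains its maximum only at $x_0$, and satisfies $\Lambda\varphi(x)=\tau^\star-(c+o(1))(x-x_0)^2$ there, with $c>0$. Then, as $\delta\downarrow0$,*

$$
\mathcal E_\infty(\tau^\star-\delta)\sim\frac{8}{105}\Big(\frac3c\Big)^{3/2}w(x_0)\,\delta^{7/2}.
$$

The results of Sections 4.1–4.3 are proved in Appendix C.

### 4.4. Lines Do Not Determine the Threshold

In each explicit case of Proposition 4.2, one line determines $\tau^\star$. To measure how far this can fail, define

$$
R_d(L)=\sup\{\tau^\star(u):u\in V_L,\ \|u\|_\Lambda\le1\}.
$$

Every such $u$ is a log density ratio up to an additive constant. Proposition 4.2 gives $R_1(L)=1$ for $L\ge1$.

**Theorem 4.5** (The two-thirds law). *For each $d\ge2$ there are constants $c_d,C_d>0$ such that*

$$
c_d(\log L)^{2/3}\le R_d(L)\le C_d(\log L)^{2/3}\qquad(L\ge2).
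$$

**Corollary 4.6.** *For each $d\ge2$ there are positive continuous densities for which $\Lambda_\theta\varphi(x)$ is jointly continuous in $(x,\theta)$, yet $\tau^\star=\infty$. For these densities, vanishing bias requires $(b-a)W\to\infty$.*

The proofs are in Appendix D, and the mechanism is as follows. Along a fixed line, contributions to $\Lambda_\theta u$ from different scales can cancel. A psh extension must also have a slope that is nearly convex as a function of the direction. Convexity spreads a loss of slope to neighboring directions and prevents the cancellation. An angular oscillation of frequency $m$, sustained over about $m$ octaves, removes a fixed amount from any slope below $m^2/20$. About $m^3$ octaves therefore exhaust a slope of order $m^2$.

## 5. Choosing the Exponents and the Bandwidth

At a large bandwidth $W$, the smallest exponents compatible with vanishing bias are asymptotically

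$$
a=\frac{(\alpha-1)\tau^\star}{W},\qquad b=\frac{\alpha\tau^\star}{W},
$$

provided $0<\tau^\star<\infty$. Halving the exponents doubles the critical bandwidth, and so multiplies the dimension of the critic space by about $2^d$.

For example, let $Q$ be uniform and let $p\propto\exp(\kappa\sum_j\cos x_j)$ with $\kappa>0$. The log ratio has bandwidth one, but $\tau^\star=\kappa\sqrt d$. The critical bandwidth of the critic is therefore $\kappa\sqrt d/(b-a)$.

By (4), an upper bound on the Barron norm of $\varphi$ always gives a safe choice of $(b-a)W$. By Corollary 4.6, a bound on its directional half-Laplacians does not.

## 6. Conclusion

The product $(b-a)W$ decides whether a bandlimited power-type critic can recover the Amari divergence. We identified its critical value, described the bias on both sides, and found the exact order by which tests along lines can miss it. The results concern approximation bias on the torus. They do not address boundaries, or the sampling and optimization errors incurred as the exponents shrink.

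# Appendix: Related Work and Proofs

## A. Extended Related Work

**Divergence estimation.** Wang et al. (2026) bound the approximation error at fixed exponents under a source condition. Sreekumar and Goldfeld (2022) use Barron-type conditions for neural critics. These are sufficient conditions for a fixed objective. We know of no earlier analysis of the joint limit in exponent and bandwidth.

**Varying weights.** Approximation by $e^{-n\varphi}f_n$ in one variable is a classical subject (Totik, 1994; Saff and Totik, 1997). The condition $\Lambda\varphi\le\tau$ is the familiar requirement that the equilibrium density be nonnegative, and we do not claim it as new. For $\varphi=\kappa\cos x$, it is the condition behind the transition of Gross and Witten (1980). In several variables, Bloom's appendix to Saff and Totik (1997) treats weighted extremal functions, and Kroó and Szabados (2019) prove Weierstrass theorems for particular classes of weights. Theorem 4.3 covers all sufficiently smooth periodic weights, down to the exact threshold.

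**Plurisubharmonic extension.** Theorem 3.1 rests on the disc formula of Poletsky (1991). It is related to the formulas of Lárusson and Sigurdsson (2005) and Magnússon and Sigurdsson (2007), which charge a disc for its poles. In (3), both the poles and the boundary curve are real.

The closest work in method is the higher-dimensional Beurling–Malliavin theorem of Cohen (2025). We borrow two ideas from it: harmonic extension along lines, and the use of Hörmander's estimate to turn a psh function into a bandlimited one. Cohen credits the latter approach to Bourgain. His extension criterion requires bounded half-Laplacians on lines, together with a lower bound on line integrals of transverse second derivatives. For $d\ge2$, the second condition fails for every smooth nonconstant periodic function. Theorem 4.5 gives the exact cost of assuming only the first.

## B. Proofs for Section 3

Define the extension along lines by

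$$
\mathsf Hu(x+iy)=\frac1\pi\int_{\mathbb R}\frac{u(x+ty)}{1+t^2}\,dt.
$$

It is continuous on $\mathbb C^d$ and acts in $x$ as the multiplier $e^{-|k\cdot y|}$.

**Lemma B.1.** *For $U\in\mathcal L_\tau$, real $x$ and any family $\Gamma$,*

$$
U\Big(x+i\sum_j\theta_j\Big)\le\mathcal M_\Gamma U(x)+\tau|\Gamma|. \tag{5}
$$

*In particular, if $U=u$ on $\mathbb R^d$, then $U\le\mathsf Hu+\tau|y|$.*

*Proof.* On the unit disc, put

$$
F(\zeta)=x+i\sum_j\theta_j\frac{e^{2it_j}+\zeta}{e^{2it_j}-\zeta}.
$$

Then $F(e^{2it})=x+\sum_j\theta_j\cot(t_j-t)$. Also $\operatorname{Im}F=\sum_j\theta_j\Pi_j$, where the $\Pi_j$ are Poisson kernels with $\Pi_j(0)=1$. Hence $U\circ F-\tau\sum_j|\theta_j|\Pi_j$ is subharmonic and bounded above. Apply the sub-mean inequality on circles of radius tending to one. Fatou's lemma and upper semicontinuity give (5). The last claim is the case of a single vector $\theta_1=y$. $\square$

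*Proof of Theorem 3.1.* Necessity follows from (5).

For sufficiency we use Poletsky's theorem in the following form. If $\Phi$ is continuous and bounded below on $\mathbb C^d$, then

$$
U(z)=\inf\Big\{\frac1\pi\int_0^\pi\Phi(G(e^{2it}))\,dt:\ G:\mathbb C\to\mathbb C^d\text{ polynomial},\ G(0)=z\Big\}
$$

is psh. Take $\Phi=\mathsf Hu+\tau|y|$. Then $U$ is periodic and even in $y$, and $\min u\le U\le\Phi$. It remains to show that $U(x)\ge u(x)$ for real $x$.

Let $G(0)=x$, and write $G(e^{2it})=x+h(t)+ig(t)$ with $g,h$ real. Both have mean zero, and the conjugate-function formula reads

$$
h(t)=\frac1\pi\int_0^\pi\big(g(s)-g(t)\big)\cot(s-t)\,ds.
$$

For $n>\deg G$, take $t_j=\pi j/n$ and $\theta_j=g(t_j)/n$, for $0\le j<n$. This family is balanced. The integrand above is a trigonometric polynomial in $2s$ of degree less than $n$, so averaging over the $t_j$ computes the integral exactly. Since $\sum_j\cot(t_j-t)=-n\cot nt$, we get

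$$
\sum_j\theta_j\cot(t_j-t)=h(t)-g(t)\cot nt.
$$

The assumption $\tau^\star(u)\le\tau$ now gives

$$
u(x)\le\frac1\pi\int_0^\pi u\big(x+h(t)-g(t)\cot nt\big)\,dt+\frac\tau n\sum_j|g(t_j)|.
$$

As $n\to\infty$, the pair $(t,\,nt\bmod\pi)$ becomes uniformly distributed on $[0,\pi]^2$. The cotangent of a uniform angle has the Cauchy law. The right side therefore tends to $\frac1\pi\int_0^\pi\Phi(G(e^{2it}))\,dt$. Taking the infimum over $G$ finishes the proof. $\square$

## C. Proofs for the Threshold and the Bias

### C.1. Proof of Proposition 4.2

For $c\in\mathbb C$, the function $s+it\mapsto\operatorname{Re}(ce^{is})e^{-|t|}+|c||t|$ is subharmonic. Indeed, it is harmonic off the real axis, and its $t$-derivative has a nonnegative jump there. Substituting $s+it=k\cdot z$ and summing over $k$ shows that

$$
\mathsf Bu(z):=\mathsf Hu(z)+\sum_k|\hat u(k)|\,|k\cdot y|\quad\text{is psh},\qquad \mathsf Bu(x+iy)\ge u(x). \tag{6}
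$$

The inequality uses $1-e^{-t}\le t$. Theorem 3.1 gives the upper bound in (4).

Suppose $U\in\mathcal L_\tau$ extends $u$, and let $|\theta|=1$. Lemma B.1 and dominated convergence give

$$
U(x+\zeta\theta)\le u(x)+\operatorname{Re}\zeta\;\partial_\theta u(x)+|\operatorname{Im}\zeta|\big(\tau-\Lambda_\theta u(x)\big)+o(|\zeta|).
$$

The sub-mean inequality on small circles forces $\Lambda_\theta u(x)\le\tau$, which is the lower bound. For nonnegative coefficients, the two bounds agree at $x=0$.

Let $d=1$ and let $u$ be continuous. The distributional Laplacian of $\mathsf Hu+\tau|y|$ is $2(\tau-\Lambda u)\otimes\delta_{y=0}$. Thus $\Lambda u\le\tau$ implies $\tau^\star(u)\le\tau$. For the converse, apply (4) to the Fejér means of $u$.

For additive $u$, the sum of the one-variable extensions has slope at most $(\sum_j\tau^\star(u_j)^2)^{1/2}$. This equals the maximum of $\Lambda_\theta u(x)=\sum_j|\theta_j|\Lambda u_j(x_j)$ over $x$ and unit $\theta$. $\square$

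### C.2. Proof of Theorem 4.3

**An extension with a lower bound.** Fix $\tau'\in(\tau^\star,\tau)$. Choose a product Fejér kernel $K$ with $\|\varphi-\varphi*K\|_{\mathrm B}\le\tau'-\tau^\star$. Take the extension of $\varphi$ in $\mathcal L_{\tau^\star}$ from Theorem 3.1, and let $U_1$ be its convolution with $K$ in $x$. The second $x$-derivatives of $U_1$ are bounded on $|y|\le2$.

For unit $\theta$, the function $(s,t)\mapsto U_1(x+(s+it)\theta)$ is subharmonic and has bounded second derivative in $s$. Adding $Ct^2$ therefore makes it convex in $t$ on $[-1,1]$. This holds for its radial mollifications and passes to their decreasing limit. The function is also even in $t$, so

$$
U_1(x+iy)\ge U_1(x)-C|y|^2\qquad(|y|\le1).
$$

Let $\sigma>0$ be small. Let $\psi$ be the Fourier truncation of $\varphi$ to $|k|\le1/\sigma$, or take $\psi=\varphi$ in the analytic case. Put $U=U_1+\mathsf B(\psi-\varphi*K)$. Then $U\in\mathcal L_{\tau'}$ extends $\psi$. By (6) and Lemma B.1,

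$$
U(x+iy)\ge\psi(x)-C|y|^2\quad(|y|\le1),\qquad U(z)\le\psi(x_0)+C|z-x_0|\quad(x_0\in\mathbb R^d). \tag{7}
$$

The constants do not depend on $\sigma$, because $\|\psi\|_{\mathrm B}\le\|\varphi\|_{\mathrm B}$. For $|y|\le\sigma$,

$$
\operatorname{Re}\psi(x+iy)-\psi(x)\le\sum_k|\hat\psi(k)|\big(\cosh(\sigma|k|)-1\big)=o(\sigma).
$$

In the truncated case this follows from the bound $\sigma\sum_k|k||\hat\varphi(k)|\min(1,\sigma|k|)$. In the analytic case the sum is $O(\sigma^2)$. Hence

$$
\operatorname{Re}\psi-U\le o(\sigma)\qquad\text{on }|y|\le\sigma. \tag{8}
$$

**Constructing the critic.** We use Theorem 4.4.2 of Hörmander (1990). Let $\Psi$ be psh on a pseudoconvex open set in $\mathbb C^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form that is square integrable against $e^{-\Psi}$. Then $\bar\partial g=\omega$ has a solution with

$$
\int|g|^2e^{-\Psi}(1+|\xi|^2)^{-2}\,dV(\xi)\le\int|\omega|^2e^{-\Psi}\,dV(\xi).
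$$

We apply it on $(\mathbb C\setminus\{0\})^d$, with $\xi_j=e^{iz_j}$. In these coordinates, $(1+|\xi|^2)^{-2}dV\ge c\,e^{-2A|y|}dx\,dy$, where $A=2+\sqrt d$.

Let $\chi(y)$ be a smooth cutoff that equals one on $|y|\le\sigma/2$, vanishes for $|y|\ge\sigma$, and has gradient $O(1/\sigma)$. Set

$$
\kappa=W-\tau'/\gamma-A,\qquad \Psi=2U/\gamma+2\kappa|y|,\qquad \omega=e^{\psi/\gamma}\,\bar\partial\chi.
$$

Since $1/\gamma\le W/\tau$, we have $\kappa\ge\frac12(1-\tau'/\tau)W$ for large $W$. The form $\omega$ is supported in $\sigma/2\le|y|\le\sigma$. For all sufficiently small $\sigma$, (8) therefore gives

$$
\int|g|^2e^{-\Psi-2A|y|}\,dx\,dy\le C\sigma^{-2}e^{-2cW\sigma}. \tag{9}
$$

The function $F=\chi e^{\psi/\gamma}-g$ is entire and periodic, and $\int|F|^2e^{-2W|y|}\,dx\,dy<\infty$. By Parseval's identity,

$$
\sum_k|\hat F(k)|^2\int e^{-2k\cdot y-2W|y|}\,dy<\infty.
$$

Thus $\hat F(k)=0$ for $|k|>W$, and $f=\operatorname{Re}F|_{\mathbb R^d}$ belongs to $V_W$.

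**The pointwise error.** Suppose $W\sigma>2$. Then $g$ is holomorphic on the ball of radius $1/W$ around any real $x_0$. On that ball, (7) gives $\Psi+2A|y|\le2\psi(x_0)/\gamma+C$. The sub-mean inequality for $|g|^2$ and (9) yield

$$
\|e^{-\psi/\gamma}f-1\|_\infty\le CW^{d+1}e^{-cW\sigma}.
$$

In the analytic case, keep $\sigma$ fixed. Otherwise take $\sigma=C'\log W/W$ with $C'$ large, and use $\|\varphi-\psi\|_\infty\le C\sigma^s$. Taking logarithms and using $\gamma\le\gamma_0$ completes the proof. $\square$

### C.3. Proof of Theorem 4.1

**Lemma C.1.** *Let $u$ be continuous and periodic. Suppose $W_j\to\infty$, $\gamma_j$ is bounded, and $\liminf\gamma_jW_j\ge\tau^\star(u)$. Then there are positive $f_j\in V_{W_j}$ with $\gamma_j\log f_j\to u$ uniformly.*

*Proof.* The claim is trivial for constant $u$. Otherwise $u$ is a uniform limit of trigonometric polynomials $(1-\epsilon)\,u*K$, with $K$ a Fejér kernel. Each has threshold strictly below $\tau^\star(u)$, also when $\tau^\star(u)=\infty$. Apply Theorem 4.3 to each and take a diagonal sequence. $\square$

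By (2), the lemma with $u=\varphi$ proves sufficiency.

For necessity, suppose $\mathcal E_\infty(\tau)=0$. Then there are $v_j=\gamma_j\log|f_j|-\varphi$ with $\gamma_jW_j\le\tau$ and $\int\ell(v_j)w\to0$. Hence $v_j\to0$ in measure and $v_j^+\to0$ in $L^1$. For balanced $\Gamma$, (5) gives

$$
\varphi+v_j\le\mathcal M_\Gamma\varphi+\mathcal M_\Gamma v_j^++\tau|\Gamma|.
$$

The operator $\mathcal M_\Gamma$ averages translates, so $\mathcal M_\Gamma v_j^+\to0$ in $L^1$. Passing to a subsequence gives $\varphi\le\mathcal M_\Gamma\varphi+\tau|\Gamma|$ almost everywhere, and by continuity everywhere. Thus $\tau\ge\tau^\star$.

Finally, let $0\ne f\in V_{W_0}$ with $\gamma W_0\le\tau$. The function $u=\max(\gamma\log|f|,\min\varphi)$ is continuous and has an extension in $\mathcal L_\tau$. Its loss in (2) is at most that of $f$. Lemma C.1 therefore gives $\limsup_W\mathcal E(W,\tau/W)\le\mathcal E_\infty(\tau)$. The reverse inequality holds by definition. $\square$

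### C.4. Proof of Theorem 4.4

Take $x_0=0$ and $\tau=\tau^\star-\delta$. On $[-\pi,\pi]$, define

$$
l=\sqrt{3\delta/c},\qquad \mu(x)=\frac c{12}(l^2-x^2)_+^2,\qquad e_\delta=\int(\mu')^2=\frac{16}{105}\delta^2l^3.
$$

Then $\mu''=cx^2-\delta$ on $(-l,l)$ and $\int\mu=O(\delta^{5/2})$. Integration by parts gives $\int(\Lambda\varphi-\tau)\mu\sim e_\delta$.

Parseval's identity gives $\int(\Lambda\mu)^2=e_\delta$. Outside any fixed neighborhood of zero, (1) gives $\Lambda\mu=O(\delta^{5/2})$. Consequently,

$$
\int(\Lambda\mu)^2w^{\pm1}\sim w(0)^{\pm1}e_\delta. \tag{10}
$$

**Lower bound.** Let $0\neq f\in V_W$ with $\gamma W\le\tau$. Put

$$
u=\max\Big(\gamma\log|f|,\ \frac{\tau\varphi-\delta\|\varphi\|_\infty}{\tau^\star}\Big),\qquad v=u-\varphi.
$$

The second entry of the maximum lies between $\varphi-C\delta$ and $\varphi$. Thus $v\ge-C\delta$, and

$$
\ell(\gamma\log|f|-\varphi)\ge\ell(v)\ge(1-o(1))\,v^2/2
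$$

uniformly in $f$. The function $u$ is continuous and has an extension in $\mathcal L_\tau$, so $\Lambda u\le\tau$. Testing this against $\mu\ge0$ gives $\int v\,\Lambda\mu\le-(1-o(1))e_\delta$. By Cauchy–Schwarz and (10), $\int v^2w\ge(1-o(1))w(0)e_\delta$. Hence $\mathcal E_\infty(\tau)\ge(\frac12-o(1))w(0)e_\delta$.

**Upper bound.** Fix $c'\in(0,c)$, and define $l,\mu,e_\delta$ with $c'$ in place of $c$. Put $u=\varphi-\Lambda\mu$, so that $\Lambda u=\Lambda\varphi+\mu''$. For small $\delta$, we have $\Lambda\varphi\le\tau^\star-c'x^2$ on $[-l,l]$ and $\Lambda\varphi\le\tau^\star-3\delta$ elsewhere. Thus $\Lambda u\le\tau$.

Moreover, $\Lambda\mu$ is continuous and $\|\Lambda\mu\|_\infty\le C\|\mu''\|_{L^2}\to0$. Lemma C.1, (2) and (10) give $\mathcal E_\infty(\tau)\le(\frac12+o(1))w(0)e_\delta$. Let $c'\uparrow c$. $\square$

## D. Proofs for the Two-Thirds Law

Constants in this appendix depend only on $d$.

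### D.1. Upper Bound in Theorem 4.5

Let $u\in V_L$ have mean zero and $\|u\|_\Lambda\le1$. Averaging $\Lambda_\theta$ over the sphere gives $\|(-\Delta)^{1/2}u\|_\infty\le C$. It follows that $\|u\|_\infty\le C$ and

$$
\|\nabla^je^{t\Delta}u\|_\infty\le C\min(t^{-1/2},L)^{j-1}\qquad(j=2,3,4). \tag{11}
$$

Indeed, a monomial of degree $j\ge2$ divided by $|\xi|$ has an integrable Fourier transform once it is multiplied by a Gaussian or a smooth cutoff. Scaling gives the two bounds.

**A smoothed extension along lines.** For $0<\eta\le1$, put

$$
N(k,y)=\sqrt{(k\cdot y)^2+\eta^2|k|^2|y|^2},\qquad U_0(x+iy)=\sum_k\hat u(k)\,e^{ik\cdot x-N(k,y)}.
$$

Fix $y\ne0$ and choose orthonormal coordinates in which $y=re_1$ with $r>0$. Write $\nu=(k_1^2+\eta^2|k|^2)^{1/2}$, and let subscripts on $N$ denote $y$-derivatives. Then $N=r\nu$, $N_1=\nu$, and $N_j=k_1k_j/\nu$ for $j\ge2$. Homogeneity gives $N_{1j}=0$ for all $j$.

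The entry $H_{jl}=4\partial_{z_j}\partial_{\bar z_l}U_0$ of the complex Hessian is obtained from $u$ by the multiplier $[-(k_j+N_j)(k_l-N_l)-N_{jl}]e^{-r\nu}$. For $j,l\ge2$, these multipliers are

$$
H_{11}:\ \eta^2|k|^2e^{-r\nu},\qquad H_{1l}:\ -\eta^2|k|^2k_l\frac{e^{-r\nu}}\nu,\qquad H_{jl}:\ -\eta^2|k|^2k_jk_l\frac{e^{-r\nu}}{\nu^2}-N_{jl}e^{-r\nu}.
$$

For $n=0,1,2$, the standard Laplace transforms give $\nu^{-n}e^{-r\nu}=\int_0^\infty g_n(s)e^{-s\nu^2}ds$, where

$$
g_0=\frac{r\,e^{-r^2/4s}}{2\sqrt\pi\,s^{3/2}},\qquad g_1=\frac{e^{-r^2/4s}}{\sqrt{\pi s}},\qquad g_2=\operatorname{erfc}\frac r{2\sqrt s}\le e^{-r^2/4s}.
$$

The multiplier $e^{-s\nu^2}$ is $e^{s\eta^2\Delta}$ followed by a contraction of $L^\infty$. Since $\int g_0=1$, the multiplier $e^{-r\nu}$ is a contraction too.

Put $\rho=r+1/L$. Inserting (11) into the three integrals gives

$$
|H_{11}|\le C\eta/\rho,\qquad |H_{1l}|\le C/\rho, \tag{12}
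$$

and bounds the first term of $H_{jl}$ by $C/(\eta r)$.

**The transverse curvature.** Let $G_y$ be the centered Gaussian density with covariance $\Sigma=yy^\top+\eta^2|y|^2I$. Then

$$
N(k,y)=\sqrt{\pi/2}\int|k\cdot v|\,G_y(v)\,dv. \tag{13}
$$

Transverse derivatives of order $n=1,2$ satisfy $\|\Sigma^{-1/2}(\partial^n\Sigma)\Sigma^{-1/2}\|\le C(\eta r)^{-n}$. Hence

$$
|\partial_{y_j}\partial_{y_l}G_y(v)|\le C(\eta r)^{-2}\big(1+|\Sigma^{-1/2}v|^4\big)G_y(v).
$$

We also have $\|\Lambda_vu\|_\infty\le|v|\le2r|\Sigma^{-1/2}v|$. Differentiating (13) shows that the multiplier $N_{jl}$ maps $u$ to a function bounded by $C/(\eta^2r)$. Therefore

$$
|H_{jl}|\le C/(\eta^2r)\qquad(j,l\ge2). \tag{14}
$$

Formula (13) also gives $|\partial_rU_0|\le C$, so $|U_0(x+iy)-u(x)|\le C|y|$.

**A convex correction.** Define $h(0)=0$ and

$$
h'(r)=M\eta^{-2}+M\eta\log\big(1+L\min(r,1)\big),
$$

with $M$ a large constant. For $0<r<1$, adding $h(|y|)$ to $U_0$ adds $M\eta/\rho$ to $H_{11}$. It adds at least $M/(\eta^2r)$ times the identity to the transverse block. The product of these two quantities is at least $M^2/\rho^2$. By (12) and (14), the complex Hessian is now positive semidefinite.

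Near the real space, $U_0+h(|y|)\ge u(x)+|y|$. Since $u$ is smooth, the sub-mean inequality holds on small circles centered at real points, in every complex direction. Thus $U_0+h(|y|)$ is psh on $|y|<1$.

Since $|U_0|\le\|u\|_\infty$, the function

$$
U=h(|y|)+\max\big(U_0,\ \|u\|_\infty(3|y|-1)\big)
$$

coincides with a convex function of $y$ for $|y|>2/3$. It is therefore psh on all of $\mathbb C^d$, and it extends $u$. Theorem 3.1 gives

$$
\tau^\star(u)\le C\big(\eta^{-2}+\eta\log(1+L)\big).
$$

Take $\eta=(\log(1+L))^{-1/3}$. $\square$

### D.2. Lower Bound in Theorem 4.5

It suffices to treat $d=2$. Adding unused variables preserves $\|u\|_\Lambda$ and cannot decrease (3).

**The construction.** Let $m$ be a large multiple of $10$, and put $\epsilon=e^{-m}$. Fix $\chi\in C_c^\infty(-1,0)$ with $\int\chi=\pi/2$, and define

$$
\psi(x)=\frac{|x|}m\cos(m\arg x)\,\chi\Big(\frac{\log|x|}m\Big).
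$$

This function is supported in $\epsilon\le|x|\le1$ and satisfies

$$
|\psi|\le\min(1,C|x|/m),\qquad|\nabla\psi|\le C,\qquad|\nabla^2\psi|\le Cm/|x|.
$$

For unit $\theta$, $|x|\le\epsilon^2$ and $0\le r\le\epsilon^2$,

$$
\frac1\pi\int_{\mathbb R}\frac{\psi(x+t\theta)}{t^2+r^2}\,dt=\cos(m\arg\theta)+O(\epsilon). \tag{15}
$$

This is exact at $x=0$, $r=0$, because $m$ is even. The error bound holds because $\psi$ is Lipschitz and the integrand vanishes for $|t|<\epsilon/2$.

Put $J=m^2/10+1$ and $s_j=\epsilon^{5j}$. Let $u$ be the periodization of

$$
\sum_{j=1}^J(-1)^js_j\,\psi(x/s_j).
$$

The summands have disjoint supports, and $u(0)=0$.

**The half-Laplacians are bounded.** For $|x|\le2$, split the integral (1) for $\psi$ at $t=|x|/m$ and $t=|x|$. The first range contributes $O(1)$ by the second-derivative bound. The second contributes $O(1)$ because all three values of $\psi$ are $O(|x|/m)$. In the third, $\psi(x\pm t\theta)$ is $O(t/m)$ and vanishes unless $\epsilon/2\le t\le3$. That range contributes $O(m^{-1}\log(6/\epsilon))=O(1)$. For $|x|\ge2$, we have $|\Lambda_\theta\psi(x)|\le C|x|^{-2}$.

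For $x\in[-\pi,\pi]^2$, the other periodic copies contribute $O(1)$, so

$$
\Lambda_\theta u(x)=\sum_j(-1)^j(\Lambda_\theta\psi)(x/s_j)+O(1).
$$

The indices with $|x|/s_j\le\epsilon^2$ form an initial segment. By (15) with $r=0$, their alternating sum is $O(1+J\epsilon)$. At most one index has $\epsilon^2<|x|/s_j<2$, and the remaining terms are bounded by a geometric series. Thus $\|u\|_\Lambda\le C$.

**The threshold is large.** Suppose that $U\in\mathcal L_{m^2/20}$ extends $u$. Let $\mathcal H_j(\beta)$ be the statement

$$
U(x+iy)\le\beta|y|+s_j\qquad\text{whenever }|x|,|y|\le s_j/\epsilon.
$$

Lemma B.1 gives $\mathcal H_1(m^2/20)$. We claim that

$$
\mathcal H_j(\beta)\ \Longrightarrow\ \mathcal H_{j+1}\big(\beta-\tfrac12\big)\qquad\text{for }j\le J,\quad0\le\beta\le m^2/20. \tag{16}
$$

To prove this, replace $U(z)$ by $U(s_jz)/s_j$. On the real ball $|x|\le1/\epsilon$, the coarser summands vanish, so $U\le(-1)^j\psi+\epsilon^5$ there.

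*Step 1: descent along a line.* Fix $|x|\le\epsilon^2$ and a unit vector $\theta$. Let $g$ be the Poisson extension of $t\mapsto(-1)^j\psi(x+t\theta)$ to the upper half-plane. Consider the subharmonic function

$$
U(x+\zeta\theta)-\beta\operatorname{Im}\zeta-g(\zeta)-\epsilon^5
$$

on the upper half-disc of radius $1/(2\epsilon)$. It is at most $0$ on the diameter and at most $2$ on the arc. The arc has harmonic measure $O(\epsilon r)$ from the point $ir$. By (15),

$$
U(x+ir\theta)\le\big(\beta+(-1)^j\cos(m\arg\theta)+C\epsilon\big)r+\epsilon^5\qquad(0\le r\le\epsilon^2). \tag{17}
$$

The signed cosine equals $-1$ in $m$ equally spaced directions. Call these directions *good*.

*Step 2: passing to all directions.* Let $|x|,|y|\le\epsilon^4$. There are adjacent good directions $\theta,\theta'$ such that $y$ lies on the segment $[r\theta,r\theta']$, with $|y|\le r\le|y|/\cos(\pi/m)$. Consider

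$$
\zeta\longmapsto U\big(x+ir\theta+\zeta r(\theta'-\theta)\big)
$$

on the rectangle $|\operatorname{Re}\zeta|\le1/\epsilon$, $0\le\operatorname{Im}\zeta\le1$. The real and imaginary parts of the argument stay within distance $\epsilon^2$ of zero, so (17) applies.

The function is at most $(\beta-1+C\epsilon)r+\epsilon^5$ on the long sides. It is at most $(\beta+2)r+\epsilon^5$ on the short sides, which have harmonic measure $O(\epsilon)$ from any point with $\operatorname{Re}\zeta=0$. Hence

$$
U(x+iy)\le(\beta-1+C\epsilon)r+\epsilon^5\le\big(\beta-\tfrac12\big)|y|+\epsilon^5.
$$

The last step uses $0\le r-|y|\le6|y|/m^2$ and $\beta\le m^2/20$. Undoing the scaling proves (16).

After $J$ applications of (16), we obtain $\mathcal H_{J+1}(-\frac12)$. The sub-mean inequality on the circle $\{\zeta e_1:|\zeta|=s_{J+1}/\epsilon\}$ gives

$$
0=U(0)\le s_{J+1}\Big(1-\frac1{\pi\epsilon}\Big)<0,
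$$

a contradiction. By Theorem 3.1, $\tau^\star(u)>m^2/20$.

**Truncation.** The fourth derivatives of $u$ are bounded by $e^{Cm^3}$. For $L=e^{C'm^3}$ with $C'$ large, the Fourier tail of $u$ beyond $L$ therefore has Barron norm at most one. Removing it changes $\|u\|_\Lambda$ by at most one. By (4) and sublinearity, it also changes $\tau^\star(u)$ by at most one. Thus $R_2(e^{C'm^3})\ge cm^2$.

Since $R_2$ is nondecreasing and $R_2(L)\ge\tau^\star(\cos x_1)=1$, the lower bound holds for all $L\ge2$. $\square$

### D.3. Proof of Corollary 4.6

Let $X$ be the completion of the mean-zero trigonometric polynomials in the norm $\|\cdot\|_\Lambda$. Since $\|u\|_\infty\le C\|u\|_\Lambda$, the space $X$ embeds in $C(\mathbb T^d)$. Its elements have jointly continuous directional half-Laplacians.

Each quotient in (3) is a bounded linear functional on $X$. By Theorem 4.5, the norms of these functionals are unbounded. The uniform boundedness principle gives $u\in X$ on which their values are unbounded. After a change of sign if necessary, $\tau^\star(u)=\infty$. Take $Q$ uniform and $p\propto e^u$, and apply Theorem 4.1. $\square$
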